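# THE LOCALITY OF LATENT CLASS MODELS UNDER COMPRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent class model explains many discrete variables as a mixture of $R$ product distributions. We ask how many variables must be examined together to see that $R$ classes are not enough. For the algebraic closure of the model, the tensors of border rank at most $R$, Draisma and Kuttler proved that this number is bounded in terms of $R$, but their proof gives no bound. We prove the bound $R^2/4+O(R)$. We also treat the model itself: a distribution is a mixture of $R$ products if and only if all its conditional marginals on $R^2/4+O(R)$ variables are, and here the constant $1/4$ is optimal. The proofs compress the tensor without loss, form a core by pseudoinverses, and use the core to extend a decomposition to a missing mode. We also obtain an explicit degree bound for the equations of the model, and a rank test whose number of queries depends only on $R$.

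**Index Terms:** latent class models, mixtures of product distributions, border rank, nonnegative rank, compression

## 1. Introduction

Mixtures of product distributions, also called latent class or naive Bayes models, are among the basic latent variable models of statistics and learning theory [1, 2]. The joint table of such a mixture is a sum of nonnegative rank-one tensors, one for each class. Deciding whether $R$ classes can explain a distribution is therefore a question about the rank of a tensor with one mode per variable.

When there are many variables, one would like to answer this question by looking at a few of them at a time. For small $R$, much is known. The equations of the model [3] are known for any number of variables when $R=2$ [4, 5] and, set-theoretically, when $R=3$ [6]. Its inequalities are known for $R=2$ [7].

For general $R$, the main result is due to Draisma and Kuttler [8]. They proved that border rank at most $R$ is decided by contractions to a bounded number of modes, and is defined by equations of bounded degree. Their argument uses Noetherianity up to symmetry in an infinite-dimensional limit, and it supplies neither bound. We know of no explicit bounds for general $R$. Nor do we know of a locality theorem for the statistical model itself, where the components must be nonnegative.

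Our question is related to the analysis of the core consistency diagnostic [9] by Tsitsikas and Papalexakis [10]. They observe that modewise compression carries a PARAFAC decomposition along with it, and that the core formed by pseudoinverses is unchanged when the compression captures the fibers. We study compressions that remove whole modes, and use a similar core to carry a decomposition back to the uncompressed tensor. Our contributions are:

- **Optimal locality of latent class models.** A distribution that is not a mixture of $R$ products has a conditional marginal on at most $\lfloor (R+1)^2/4\rfloor+6R-2$ variables that is not one either (Claim 5). Some distributions require $\lfloor (R+2)^2/4\rfloor$ variables (Claim 9).
- **An effective Draisma–Kuttler theorem.** Border rank above $R$ survives a random compression to $\lfloor (R+1)^2/4\rfloor+2R-1$ suitable modes (Claim 6). Equations of degree $2^{O(R^4\log R)}$ suffice in every format (Claim 7).
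- **A rank test independent of size.** Rank or border rank at most $R$ can be tested with $O(R^{11})$ exact evaluations of the tensor, whatever its order and dimensions (Claim 8).

## 2. Problem Formulation

### 2.1 Notation & Definitions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We identify $\mathcal X\in\mathbb F^{I_1\times\cdots\times I_N}$ with the multilinear form $\mathcal X(z_1,\dots,z_N)$. A tensor with no modes is a scalar. We write $\circ$ for the outer product, $e_s$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. A property holds for *generic* vectors if it holds outside the zero set of a nonzero polynomial.

**Contraction:** A modewise compression is a map $\mathcal X\mapsto\mathcal X\times_1U_1\cdots\times_NU_N$. When $U_n$ is a single row $w^T$, we drop mode $n$, write $\mathcal X\times_n w$, and call this a contraction. For $u=(u_1,\dots,u_N)$ and a set $S$ of modes, $\mathcal X_S(u)$ is obtained by contracting every mode $n\notin S$ with $u_n$.

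**Unfolding:** A partition $P|Q$ of the modes arranges $\mathcal X$ as a matrix. We write $d(\mathcal X)$ for the largest rank of any such unfolding.

**Essential Mode:** Let $L$ be a linear space of tensors. Mode $n$ is essential for $L$ if, for every $w$, the contraction $\times_n w$ has a nonzero kernel on $L$.

### 2.2 Ranks and Latent Class Models

The *rank* of $\mathcal X$ is the least number of rank-one tensors that sum to it. Its *border rank* is the least $R$ such that $\mathcal X$ is a limit of tensors of rank at most $R$. For $\mathcal X\ge0$, the *nonnegative rank* $\operatorname{rank}_+\mathcal X$ allows only nonnegative factors.

We use $\rho$ for any of the three. Always $d(\mathcal X)\le\rho(\mathcal X)$. Compression cannot increase $\rho$, provided that the matrices are nonnegative when $\rho=\operatorname{rank}_+$. A compression that is injective on the span of the fibers of each mode can be undone, so it preserves rank and border rank.

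A distribution of finite-valued variables $\xi_1,\dots,\xi_N$ is a mixture of at most $R$ products exactly when its table has $\operatorname{rank}_+\le R$. Contraction with $\mathbf 1$ sums a variable out. Contraction with $e_s$ conditions on its value, up to normalization. A *conditional marginal* on $S$ is the law of $\xi_S$ given an event $\xi_T=a$ of positive probability, where $T$ is disjoint from $S$ and may be empty.

### 2.3 The Locality Problem

Fix $R\ge1$ and suppose that $\rho(\mathcal X)>R$. We seek a contraction with few modes that still has $\rho>R$. The number of modes must not depend on $N$ or on the $I_n$. Our bounds are stated with
$$b(R)=\lfloor (R+1)^2/4\rfloor,\qquad q(R)=b(R)+2R-1 .$$

## 3. Proposed Analysis

The difficulty is that decompositions need not be unique. Every one-mode contraction of $\mathcal X$ may have a short decomposition, and these may have nothing in common. For border rank, their terms may also diverge.

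We therefore compare each of them with a single core computed from $\mathcal X$. Claims 1 and 2 construct this core, and Claim 3 shows that any decomposition agrees with it on most modes. Claim 4 then shows that, if there are enough modes, one of the decompositions extends to $\mathcal X$.

**Claim 1.** *Let $L$ be a space of tensors of dimension $t\ge1$.*

*(a) If $E$ is a set of essential modes, then every contraction of the modes in $E$ maps $L$ to a space of dimension at most $t-|E|$.*

*(b) Some contraction that leaves at most $t-1$ modes is injective on $L$.*

*Proof.* (a) Number the modes of $E$ as $1,\dots,k$, and choose $w_k,\dots,w_1$ in this order. After choosing $w_n$, pick a nonzero $\mathcal F_n\in L$ with $\mathcal F_n\times_n w_n=0$. We require the later choices to satisfy
$$\mathcal F_n\times_{n-1}w_{n-1}\cdots\times_1w_1\ne0 .$$
This excludes finitely many proper subspaces at each step, so the permitted tuples are dense.

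For a permitted tuple, $\mathcal F_n$ is killed by contracting modes $1,\dots,n$ but not by contracting modes $1,\dots,n-1$. The kernels thus increase strictly, and the final image has dimension at most $t-k$. An upper bound on matrix rank is a closed condition, so this holds for all tuples.

(b) Contract inessential modes injectively, one at a time, until the remaining $k$ modes are all essential for the image. Some contraction of these $k$ modes is nonzero on the image. By (a), $1\le t-k$. ∎

**Claim 2.** *Let $\mathcal X\neq0$ and $d=d(\mathcal X)$.*

*(a) For $1\le t\le d$, there are disjoint sets $P,Q$ of at most $t-1$ modes each such that, for generic $u$, the $P|Q$ unfolding of $\mathcal X_{P\cup Q}(u)$ has rank at least $t$.*

*(b) Fix such $P,Q,u$ for $t=d$. Let $F$ be the set of remaining modes, and let $H(z)$ be the $P|Q$ unfolding of $\mathcal X_{P\cup Q}(z)$. Then*
$$H(z)=A\Big(\prod_{n\in F}G_n(z_n)\Big)B^T,\qquad G_n(u_n)=I. \tag{1}$$
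*Here $A$ and $B$ have full column rank $d$, each $G_n$ is a linear map into the $d\times d$ matrices, and matrices from different modes commute.*

*Proof.* (a) Take an unfolding of rank at least $t$. Apply Claim 1(b) to a $t$-dimensional subspace of its column space, and then to a $t$-dimensional subspace of the row space of the result. The rank remains at least $t$. Some $t\times t$ minor is therefore a nonzero polynomial in $u$.

(b) Factor $H(u)=AB^T$ with $d$ columns, and define the core
$$G(z)=A^+H(z)(B^+)^T ,$$
where $A^+$ and $B^+$ are the pseudoinverses.

Consider any partition $F=F_1\sqcup F_2$. The unfolding $(P\cup F_1)|(Q\cup F_2)$ has rank at most $d$. Hence $H(z)=A_1(z_{F_1})B_1(z_{F_2})^T$, where both factors have $d$ columns. At $z=u$ this is another rank factorization of $H(u)$. After a change of basis we may assume that $A_1(u_{F_1})=A$ and $B_1(u_{F_2})=B$. It follows that
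$$G(z)=G(z_{F_1},u_{F_2})\,G(u_{F_1},z_{F_2}). \tag{2}$$

The cases $F_1=\emptyset$ and $F_2=\emptyset$ show that the columns and rows of $H(z)$ lie in the column spaces of $A$ and $B$, respectively. The compression to the core is therefore lossless: $H(z)=AG(z)B^T$.

Let $G_n(y)$ be the value of $G$ at $u$ with $u_n$ replaced by $y$. Applying (2) to one mode at a time gives $G(z)=\prod_nG_n(z_n)$ in any order. Varying only two modes gives the commutation. ∎

We call (1) a *core form* of $\mathcal X$. When working with nonnegative rank, we choose the generic vectors $u_n$ to have positive entries.

For $M\subseteq F$, let $\operatorname{sp}(M)$ be the span of all products $\prod_{n\in M}G_n(z_n)$. Let $\operatorname{alg}(M)$ be the algebra that these products generate. Since $G_n(u_n)=I$, the space $\operatorname{sp}(M)$ contains $I$ and grows with $M$. The algebra contains the inverse of each of its invertible elements.

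For a $d\times d$ matrix $Z$, let $\mathcal X^Z_M$ be the tensor on the modes $P\cup Q\cup M$ given by
$$z_M\mapsto AZ\Big(\prod_{n\in M}G_n(z_n)\Big)B^T .$$
The map $Z\mapsto\mathcal X_M^Z$ is linear and injective. Moreover, $\mathcal X=\mathcal X_F^I$ and $\mathcal X\times_jw=\mathcal X^{G_j(w)}_{F\setminus\{j\}}$ for $j\in F$.

**Claim 3.** *Let $Z_0$ be invertible, and suppose that*
$$\mathcal X_M^{Z_0}=\lim_{\nu\to\infty}\sum_{i=1}^r\mathcal T_{i\nu}$$
*with nonzero rank-one terms. After passing to a subsequence, there is a set $E\subseteq M$ with the following properties.*

*(a) $|E|+\dim\operatorname{sp}(M\setminus E)\le r$.*

*(b) For every $Y\in\operatorname{alg}(M\setminus E)$, there are scalars $\mu_{i\nu}$ such that*
$$\mathcal X_M^{Z_0Y}=\lim_\nu\sum_i\mu_{i\nu}\mathcal T_{i\nu}.$$
*If the terms do not depend on $\nu$, neither do the scalars.*

*(c) Suppose that the terms are nonnegative and independent of $\nu$, and that $u$ is positive. Then the scalars in (b) are eigenvalues of $Y$. Also, for $n\in M\setminus E$, the matrix $G_n(\mathbf 1)$ is invertible, and $G_n(\mathbf 1)^{-1}G_n(y)$ has nonnegative real eigenvalues for all $y\ge0$.*

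*Proof.* Write $\mathcal T_{i\nu}=\mathcal H_{i\nu}\circ\mathcal A_{i\nu}$, where $\mathcal A_{i\nu}$ is the outer product of vectors $a_{in\nu}$ over $n\in M$. Let $L_\nu=\operatorname{span}_i\mathcal A_{i\nu}$. By compactness of the Grassmannian, we may assume that these spaces have equal dimension and converge to a space $L$, with $\dim L\le r$. Let $E$ be the set of essential modes of $L$.

Let $V$ be the tensor space of the modes $P\cup Q$. Taking limits gives $\mathcal X_M^{Z_0}\in V\otimes L$. Since $AZ_0$ and $B$ have left inverses, each entry of $\prod_{n\in M}G_n(z_n)$, viewed as a multilinear form, belongs to $L$. Consequently $\mathcal X^Z_M\in V\otimes L$ for every $Z$.

(a) Contract each $n\in E$ with $u_n$. The image of $L$ contains the entries of $\prod_{n\in M\setminus E}G_n(z_n)$. By equality of row and column rank, these span a space of dimension $\dim\operatorname{sp}(M\setminus E)$. Now apply Claim 1(a).

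(b) Say that scalars $\mu_{i\nu}$ *represent* $Y$ if, for all $Z$ and all scalars $c_{i\nu}$,
$$\sum_ic_{i\nu}\mathcal T_{i\nu}\to\mathcal X_M^Z\quad\Longrightarrow\quad\sum_ic_{i\nu}\mu_{i\nu}\mathcal T_{i\nu}\to\mathcal X_M^{ZY}. \tag{3}$$
The identity is represented by ones. Linear combinations and products of matrices are represented by the same operations on their scalars. The represented matrices thus form a unital algebra.

Fix $n\in M\setminus E$. Choose $v$ such that $\times_nv$ is injective on $L$ and $G_n(v)$ is invertible. Both conditions hold generically. For large $\nu$, this contraction is uniformly bounded below on $V\otimes L_\nu$. In particular, $v^Ta_{in\nu}\ne0$. We show that, for every $y$,
$$\mu_{i\nu}=\frac{y^Ta_{in\nu}}{v^Ta_{in\nu}}\quad\text{represent}\quad Y=G_n(y)G_n(v)^{-1}. \tag{4}$$

Assume the left side of (3), and let $\mathcal S_\nu$ be the sum on its right side. Then
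$$\mathcal S_\nu\times_nv=\Big(\sum_ic_{i\nu}\mathcal T_{i\nu}\Big)\times_ny\;\longrightarrow\;\mathcal X_M^Z\times_ny=\mathcal X_M^{ZY}\times_nv .$$
The uniform lower bound makes $\mathcal S_\nu$ bounded. Each of its limit points lies in $V\otimes L$ and has the same contraction as $\mathcal X^{ZY}_M$. By injectivity, it equals $\mathcal X^{ZY}_M$. This proves (4).

Taking $y=u_n$ shows that $G_n(v)^{-1}$ is represented. So is its inverse, which is a polynomial in it. Hence every $G_n(y)$ is represented, and therefore so is all of $\operatorname{alg}(M\setminus E)$. Now use (3) with $c_{i\nu}=1$. If the terms are constant in $\nu$, all the scalars constructed here are constant too.

(c) Let the real scalars $\mu_i$ represent $Y$. For every real polynomial $\chi$,
$$\mathcal X_M^{Z_0\chi(Y)}=\sum_i\chi(\mu_i)\mathcal T_i .$$
Taking $\chi(t)=\prod_i(t-\mu_i)$ gives $\chi(Y)=0$, so every eigenvalue of $Y$ is some $\mu_i$. Next take $\chi$ to be the square of the characteristic polynomial of $Y$. The left side vanishes, and the right side is a nonnegative combination of nonzero nonnegative tensors. Thus every $\mu_i$ is an eigenvalue.

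Finally, let $n\in M\setminus E$. Contraction with any positive $v$ maps $L$ onto the span of the $\mathcal A_i$ with their $n$th factors deleted. This span contains the image under every other contraction of mode $n$, so every positive $v$ acts injectively. By (4) with $v=u_n$ and $y=\mathbf 1$, the eigenvalues of $G_n(\mathbf 1)$ are positive. We may therefore use (4) with $v=\mathbf 1$. It shows that $G_n(y)G_n(\mathbf 1)^{-1}$ has nonnegative eigenvalues for $y\ge0$, and this matrix is similar to $G_n(\mathbf 1)^{-1}G_n(y)$. ∎

**Claim 4.** *Suppose that $\rho(\mathcal X)>R$, and fix a core form. Let $J\subseteq F$. For each $j\in J$, let $w_j$ be a vector such that $G_j(w_j)$ is invertible and $\rho(\mathcal X\times_jw_j)\le R$. If $\rho=\operatorname{rank}_+$, assume also that all the matrices $G_j(w_j)^{-1}G_j(e_s)$ have nonnegative real eigenvalues. Then $|J|\le b(R)$.*

*Proof.* For each $j\in J$, apply Claim 3 with $M=F\setminus\{j\}$, $Z_0=G_j(w_j)$ and at most $R$ terms. For rank and nonnegative rank, use a constant sequence. Let $E_j$ be the resulting set, and put $C_j=E_j\cup\{j\}$. Claim 3(a) gives
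$$|C_j|+\dim\operatorname{sp}(F\setminus C_j)\le R+1. \tag{5}$$

We first show that
$$G_j(y)\notin\operatorname{alg}(F\setminus C_j)\quad\text{for some }y. \tag{6}$$
Otherwise, this algebra contains every $Y_s=G_j(w_j)^{-1}G_j(e_s)$. Claim 3(b) then expresses each slice as
$$\mathcal X\times_je_s=\lim_\nu\sum_i\mu^{(s)}_{i\nu}\mathcal T_{i\nu}.$$
Stacking the slices along mode $j$ gives
$$\mathcal X=\lim_\nu\sum_i\mathcal T_{i\nu}\circ\Big(\sum_s\mu^{(s)}_{i\nu}e_s\Big).$$
For a constant sequence this is an exact decomposition. In the nonnegative case, the new factors are nonnegative by Claim 3(c) and our assumption on the $Y_s$. In every case $\rho(\mathcal X)\le R$, a contradiction. This proves (6).

Assume that $J\neq\emptyset$, and choose $j_1\in J$ with $|C_{j_1}|$ largest. Then choose $j_2,\dots,j_m\in J$, each outside the sets $C_{j_1},C_{j_2},\dots$ already chosen, until these sets cover $J$. Put
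$$F_t=F\setminus(C_{j_1}\cup\dots\cup C_{j_t}).$$
For $t\ge2$, we have $j_t\in F_{t-1}$, so $\operatorname{sp}(F_{t-1})$ contains every $G_{j_t}(y)$. On the other hand, $\operatorname{sp}(F_t)\subseteq\operatorname{alg}(F\setminus C_{j_t})$. By (6),
$$\operatorname{sp}(F_1)\supsetneq\operatorname{sp}(F_2)\supsetneq\dots\supsetneq\operatorname{sp}(F_m)\ni I .$$
Thus $\dim\operatorname{sp}(F_1)\ge m$, and (5) gives $|C_{j_1}|\le R+1-m$. Therefore
$$|J|\le m(R+1-m)\le b(R).\qquad∎$$

We can now prove the main results, beginning with the statistical model. It requires no assumption of positivity, separation or identifiability.

**Claim 5.** *Consider a distribution on any finite product of finite alphabets.*

*(a) It is a mixture of at most $R$ products if and only if all its conditional marginals on at most $b(R)+6R-2$ variables are.*

*(b) If it needs exactly $r\ge2$ classes, then some unconditional marginal on at most $\lfloor r^2/4\rfloor+3r-3$ variables also needs $r$ classes.*

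*Proof.* We first show that, whenever $\operatorname{rank}_+\mathcal X=r>R$,
$$\#\{j:\operatorname{rank}_+(\mathcal X\times_j\mathbf 1)\le R\}\le b(R)+3(r-1). \tag{7}$$
Take a core form with positive $u$. Since $d(\mathcal X)\le r$, we have $|P|+|Q|\le2(r-1)$. Apply Claim 3 to a nonnegative $r$-term decomposition of $\mathcal X=\mathcal X^I_F$. It gives a set $E$ with $|E|\le r-1$. By Claim 3(c), the modes counted in (7) that lie in $F\setminus E$ satisfy the hypotheses of Claim 4 with $w_j=\mathbf 1$. There are at most $b(R)$ of them, which proves (7).

For (b), take a marginal of nonnegative rank $r$ with the fewest variables. Apply (7) to it with $R=r-1$. By minimality, every one of its modes is counted.

For (a), necessity holds because contraction cannot increase nonnegative rank. Conversely, suppose that the distribution needs more than $R$ classes. Let $\mathcal Y$ be a conditional marginal with $\operatorname{rank}_+\mathcal Y>R$ and with the fewest variables, say $p$. Every slice of $\mathcal Y$, and every $\mathcal Y\times_j\mathbf 1$, has nonnegative rank at most $R$.

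Starting from zero, add the slices of $\mathcal Y$ along its first mode one at a time. Let $\mathcal X$ be the first partial sum whose nonnegative rank exceeds $R$. Each slice adds at most $R$, so $\operatorname{rank}_+\mathcal X\le2R$. For $j\ne1$, the tensor $\mathcal X\times_j\mathbf 1$ is $\mathcal Y\times_j\mathbf 1$ with some slices set to zero, so its nonnegative rank is at most $R$. Now (7) gives $p-1\le b(R)+3(2R-1)$. ∎

**Claim 6.** *Let $\rho$ be rank or border rank over $\mathbb R$ or $\mathbb C$, and suppose that $\rho(\mathcal X)>R$. Draw independent standard Gaussian vectors $u_1,\dots,u_N$. With probability one, there is a set $S$ with $|S|\le q(R)$ and $\rho(\mathcal X_S(u))>R$.*

*Proof.* For each $S$, the vectors $(u_n)_{n\in S}$ are independent of $\mathcal X_S(u)$. Almost surely, they therefore meet the genericity conditions of Claim 2 for this tensor whenever it is nonzero. This holds for all $S$ at once.

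Take a minimal $S$ such that $\mathcal Y=\mathcal X_S(u)$ has $\rho(\mathcal Y)>R$. If $d(\mathcal Y)>R$, then Claim 2(a) with $t=R+1$ and minimality give $|S|\le2R\le q(R)$.

Otherwise, take the core form of $\mathcal Y$ at $u$, for which $|P|+|Q|\le2R-2$. By minimality, Claim 4 applies with $J=F$ and $w_j=u_j$. Hence $|S|\le b(R)+2R-2$. ∎

**Claim 7.** *In every format, the complex tensors of border rank at most $R$ are the common zeros of polynomials of degree at most $q^{R^2q}$, where $q=q(R)$.*

*Proof.* Put $p=\min(N,q)$. The tensors of border rank at most $R$ in $(\mathbb C^R)^{\otimes p}$ form an irreducible variety. It is the closure of the image of a polynomial map of degree $p$ in $R^2p$ variables. By Bézout's inequality, its degree is at most $p^{R^2p}$. An irreducible affine variety is the zero set of polynomials whose degrees do not exceed its own [11].

Pull these polynomials back along all compressions that have $R$ rows in $p$ modes and one row in the others. Add the $(R+1)$-minors of the single-mode unfoldings. All these polynomials obey the degree bound and vanish at border rank at most $R$.

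Suppose that $\mathcal X$ has larger border rank and that the minors vanish. Claim 6 gives a contraction to $p$ modes with border rank above $R$. Its fibers span at most $R$ dimensions in each mode, so it compresses without loss into $(\mathbb C^R)^{\otimes p}$. One of the pulled-back polynomials is therefore nonzero at $\mathcal X$. ∎

The rank of a multilinear form is also the least width of a shallow sum-product network that computes it [12]. Learning such a network takes a number of queries that grows with the input dimension. Testing its width does not.

**Claim 8.** *Let $\mathcal X$ be real, and let $\rho$ be real rank or real border rank. There is a nonadaptive test that makes $O(R^{11})$ exact evaluations of $\mathcal X$. It accepts almost surely if $\rho(\mathcal X)\le R$, and otherwise rejects with probability at least $1/2$.*

*Proof.* Assign the modes independently and uniformly to $g=q(R)^2$ groups. Merge each nonempty group into one mode, obtaining $\widetilde{\mathcal X}$. Clearly $\rho(\widetilde{\mathcal X})\le\rho(\mathcal X)$.

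If $\rho(\mathcal X)>R$, fix $S$ and $u$ from Claim 6. With probability at least $1/2$, the modes of $S$ fall in distinct groups. In that event $\mathcal X_S(u)$ is a compression of $\widetilde{\mathcal X}$, and so $\rho(\widetilde{\mathcal X})>R$. It remains to decide, almost surely correctly, whether $\rho(\widetilde{\mathcal X})\le R$.

Let $m=R^2g+1$ and $D=\sum_nI_n$. Draw independent Gaussian inputs $c^0,\dots,c^R,z^1,\dots,z^m\in\mathbb R^D$. For a group $k$, define $f_k(z)\in\mathbb R^{R+1}$ by letting its $i$th entry be the value of $\mathcal X$ at the input that equals $z$ on group $k$ and $c^i$ elsewhere. Query all $f_k(z^t)$ and all $\mathcal X(z^t)$. This takes $O(mgR)=O(R^{11})$ evaluations.

Let $W_k=\operatorname{span}_tf_k(z^t)$, and let $d_k$ be the dimension of the span of the mode-$k$ fibers of $\widetilde{\mathcal X}$. A nonzero multilinear form is almost surely nonzero at a Gaussian input. Thus the contractions with the $c^i$ span $\min(d_k,R+1)$ dimensions of this fiber space, and $\dim W_k=\min(d_k,R+1)$. If some $W_k$ has dimension $R+1$, we correctly reject.

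Otherwise each $f_k$, as a linear map on the merged mode, has the fiber space as its row space and $W_k$ as its image. Hence
$$\mathcal X(z)=\mathcal G\big((f_k(z))_k\big)$$
for a unique multilinear form $\mathcal G$ on $\prod_kW_k$, and $\rho(\mathcal G)=\rho(\widetilde{\mathcal X})$. The maps $f_k$ and the form $\mathcal G$ do not depend on the $z^t$. We accept if some form $\mathcal G'$ on $\prod_k W_k$ with $\rho(\mathcal G')\le R$ reproduces the $m$ values $\mathcal X(z^t)$. This is a first-order question over the reals whose size depends only on $R$.

If $\rho(\mathcal G)\le R$, we accept. Suppose that $\rho(\mathcal G)>R$. The candidates $\mathcal G'$ form a semialgebraic set of dimension at most $R^2g$. Each agrees with $\mathcal X$ on a set of inputs of dimension at most $D-1$. The tuples $(z^1,\dots,z^m)$ that admit a candidate therefore form a set of dimension at most $R^2g+m(D-1)<mD$, which has probability zero. ∎

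Several ingredients of this analysis have earlier sources. Draisma and Kuttler [8] already use a nonvanishing minor of an unfolding to reconstruct a tensor from a small part of it. Commuting matrices like those in (1) are familiar from flat extensions [13] and the method of moments [14]. Limits of spans are a standard tool for border rank [15]. The random grouping in Claim 8 comes from junta testing [16], and its last step is the usual dimension count for generic measurements [17].

For ordinary rank, restrictions to few modes also appear in reconstruction algorithms [18]. The main new cases here are border rank and nonnegative rank, and the new steps are the extension in Claim 3 and the count in Claim 4. The corresponding locality question for factor analysis was raised in [19].

## 4. Evaluation on Explicit Tensors

We assess the bounds on examples whose ranks can be computed exactly. All variables in this section are binary. We write $e_0=(1,0)$ and $e_1=(0,1)$, and $v^{\circ K}$ for the $K$-fold outer power of $v$.

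**Claim 9.** *For every $R\ge1$, there is a distribution on $\lfloor(R+2)^2/4\rfloor$ binary variables that needs more than $R$ classes, although every conditional marginal on fewer variables needs at most $R$. For rank and border rank, the bound $q(R)$ in Claim 6 cannot be lowered below $2R$.*

*Proof.* Let $m\ge1$ and $K\ge2$ satisfy $m+K=R+2$. Split $mK$ variables into $m$ blocks of size $K$. Let $\mathcal B_c$ be the rank-one tensor with factor $\mathbf 1$ on the modes of block $c$ and $e_0$ on the others. Set
$$\mathcal X=\mathcal B_1+\dots+\mathcal B_m-e_0^{\circ mK}.$$
Its entry is $m-1$ at the origin, $1$ at every other point whose ones lie in a single block, and $0$ elsewhere.

*The whole tensor needs more than $R$ classes.* Consider a nonnegative decomposition. The support of each term is a product set inside the support of $\mathcal X$. A term is therefore either supported at the origin, or allows ones in exactly one block, to which we assign it. Each block receives at least one term.

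The terms of block $c$ sum to $1$ at its nonzero points, and to some value $v_c\ge0$ at the origin. Since $\sum_cv_c\le m-1$, some block has $v_c<1$. On that block the terms sum to $\mathbf 1^{\circ K}-\eta e_0^{\circ K}$ with $0<\eta\le1$. Each two-variable marginal of this table has determinant $-\eta2^{K-2}$. After normalization, all pairs of variables thus have negative covariance.

Suppose that this block has $t$ terms, with mixing weights $\pi_i$ and conditional means $\theta_{in}$. Put $\bar\theta_n=\sum_i\pi_i\theta_{in}$. For $n\ne n'$,
$$\operatorname{Cov}(\xi_n,\xi_{n'})=\sum_{i=1}^t\pi_i(\theta_{in}-\bar\theta_n)(\theta_{in'}-\bar\theta_{n'}).$$
The centered means give $K$ vectors with pairwise negative inner products in a Euclidean space of dimension $t-1$. Such a space contains at most $t$ such vectors, so $t\ge K$. Hence $\operatorname{rank}_+\mathcal X\ge K+m-1=R+1$.

*Every contraction needs at most $R$ classes.* Contract one mode with a nonzero $w\ge0$. Put $\alpha=w^T\mathbf 1$ and $\beta=w^Te_0$, so that $0\le\beta\le\alpha$. The other blocks contribute at most $m-1$ nonnegative terms. Let $\gamma=(\beta/\alpha)^{1/(K-1)}\in[0,1]$. Apart from factors $e_0$, what remains is
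$$\alpha\mathbf 1^{\circ(K-1)}-\beta e_0^{\circ(K-1)}=\alpha\sum_{l=1}^{K-1}(\gamma e_0)^{\circ(l-1)}\circ(\mathbf 1-\gamma e_0)\circ\mathbf 1^{\circ(K-1-l)} .$$
This gives at most $m+K-2=R$ nonnegative terms in total. Choosing $m$ and $K$ as equal as possible, with $K\ge m$, proves the first statement.

For the second, take $K=2$ and $m=R$. The unfolding that splits every block has rank $R+1$. After any contraction, the term of the affected block and the subtracted term differ in only one mode, so they merge. At most $R$ terms remain. ∎

Two further examples explain the types of compression in our statements. First, conditioning cannot be dropped from Claim 5(a). The uniform distribution on strings of even parity needs $2^{N-1}$ classes, while all its proper marginals are uniform.

Second, slices and sums cannot replace the random vectors in Claim 6. For every $N\ge6$, the tensor
$$e_0^{\circ N}+e_1^{\circ N}+(1,1)^{\circ N}+(1,-1)^{\circ N}$$
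has an unfolding of rank $4$. Contracting any mode with $e_0$, $e_1$ or $\mathbf 1$ deletes one of its four terms.

## 5. Conclusion

Membership in the latent class model with $R$ classes is decided by conditional marginals on $R^2/4+O(R)$ variables, and this is optimal up to the linear term. A bound of the same size holds for border rank under random compression, which makes the theorem of Draisma and Kuttler effective.

For rank and border rank, the optimal number of modes remains between $2R$ and $R^2/4+O(R)$. All our statements concern exact tensors, and a version with explicit tolerance to sampling noise remains open.
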